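\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\wh}{\widehat{\w}}
\newcommand{\Fh}{\widehat{F}}
\newcommand{\ph}{\widehat{p}}
\newcommand{\Ot}{\widetilde{O}}

\title{Empirical Risk Minimization for Stochastic Convex Optimization:\\ A Short Proof of the $O(1/n)$ and $O(1/n^2)$ Risk Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
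For nonnegative, convex and smooth random functions, Zhang, Yang and Jin (2017) proved that empirical risk minimization has excess risk $\Ot(d/n+\sqrt{F_*/n})$, where $d$ is the dimension, $n$ the sample size and $F_*$ the minimal risk. When the expected function is $\lambda$-strongly convex with condition number $\kappa$, they obtained $\Ot(d/n+\kappa F_*/n)$, and $O(1/[\lambda n^2]+\kappa F_*/n)$ once $n=\widetilde{\Omega}(\kappa d)$. We give a short, self-contained proof of all three bounds, with the original constants. It replaces uniform convergence of gradients by a one-sided bound on a nonnegative scalar, which follows from the inequalities of Markov and Jensen. There is no covering argument and no discretization error. The proof also gives more: the logarithmic factors in $n$ disappear, and the expected function needs no Lipschitz assumption.
\end{abstract}

\noindent\textbf{Keywords:} Empirical Risk Minimization, Stochastic Convex Optimization, Fast Rates

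\section{Introduction}
In stochastic convex optimization (SCO), one seeks to solve
\[
\min_{\w\in\W}\ F(\w)=\E_{f\sim\PP}[f(\w)],
\]
where $\W\subset\R^d$ is convex and the distribution $\PP$ is seen only through independent samples $f_1,\dots,f_n$. Empirical risk minimization (ERM) returns any solution $\wh$ of
\[
\min_{\w\in\W}\ \Fh(\w)=\frac1n\sum_{i=1}^n f_i(\w).
\]
Its excess risk is $F(\wh)-F_*$, where $F_*=F(\w_*)$ and $\w_*$ minimizes $F$ over $\W$.

The main theorem of \citet[Theorem 3]{ZYJ} concerns nonnegative, convex, $L$-smooth random functions whose expectation is $\lambda$-strongly convex. With $\kappa=L/\lambda$, it bounds the excess risk by $O(d\log n/n+\kappa F_*/n)$, and by $O(1/[\lambda n^2]+\kappa F_*/n)$ when $n=\Omega(\kappa d\log n)$. Their Theorem 1 is its companion without strong convexity. Most of the work in both proofs goes into showing that the vector $\nabla\Fh(\w)-\nabla\Fh(\w_*)$ is uniformly close to its mean, and into absorbing the error terms that this produces.

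We show that this step can be avoided. Table~\ref{tab} compares the two arguments.
\begin{itemize}
\item We only show that one nonnegative scalar function has mean at most twice its empirical mean, plus $O(d/n)$ (Lemma~\ref{lem:lower}). The only distribution involved is the binomial.
\item All three risk bounds then follow from one inequality with two error terms. They contain no factor $\log n$ and no Lipschitz constant (Theorem~\ref{thm:main}).
\item Theorems 1 and 3 of \citet{ZYJ} follow with their constants and their confidence level (Corollary~\ref{cor:zyj}). We make explicit one convention on smoothness, without which those theorems fail (Remark 1).
\end{itemize}
Every lemma is proved here, including the classical Bernstein inequality for vectors.

\begin{table}[t]
\centering\small
\caption{The steps and the conclusions of the two proofs.}\label{tab}
\smallskip
\begin{tabular}{@{}lll@{}}
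\toprule
 & \citet{ZYJ} & This work\\
\midrule
Controlled uniformly & norm of a vector deviation & lower tail of a scalar\\
Bound at a fixed $\w$ & vector Bernstein, co-coercivity & binomial exponential moment\\
Passage to all $\w$ & net, covering number, union bound & one integral\\
Discretization error & three terms, $F$ Lipschitz & none\\
Gradient at $\w_*$ & vector Bernstein, self-bounding & the same\\
\midrule
Dimension term & $d\log n/n$ & $d/n$\\
Samples for the $1/n^2$ bound & $\kappa d\log n$ & $\kappa d$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
We review the closest risk bounds, and then the sources of the techniques we use.

\subsection{ERM for Stochastic Optimization}
ERM can fail for SCO in high dimension \citep{SSSS}, and it may need $\Omega(d)$ samples even for smooth functions \citep{Feldman}. \citet{Liu} extend the covering argument of \citet{ZYJ} to error bound conditions, with additional factors of $d\log n$ in the rates. \citet{XZ} reach $1/n^2$ rates for nonconvex functions by localized uniform convergence of gradients, with a sample size of order $\kappa^2d$. Stability gives dimension-free bounds of order $1/n$ \citep{KZ} and $1/n^2$ \citep{Zhu,NN}, in some cases up to logarithms. Those results for ERM assume curvature of the individual functions or of the empirical risk, whereas here only $F$ is strongly convex.

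The argument closest to ours is that of \citet{CLY}, who prove an $\Ot(d/n+1/\sqrt n)$ bound for Lipschitz convex functions. They subtract the tangent at $\w_*$ and observe that the remainder, being nonnegative, only needs a multiplicative lower bound. We use this observation. Their lower bound comes from Bernstein's inequality and a union bound over a net, so a direct adaptation to smooth functions would retain the net, its error terms and its logarithm. Lemma~\ref{lem:lower} removes all three. From \citet{ZYJ} we keep the first-order starting inequality, the centering of gradients at $\w_*$, and the treatment of $\nabla\Fh(\w_*)$.

\subsection{Techniques from Supervised and Online Learning}
That lower bounds can replace two-sided concentration is the theme of \citet{Mendelson}. Applying Markov's inequality to an integrated exponential moment is the PAC-Bayesian method \citep{Catoni}, used for lower tails by \citet{Oliveira}. Restricting an integral to a shrunken copy of a convex set is a device of \citet{BK}, and integrating bounds for level sets over the level is classical \citep{Vapnik}. Lemma~\ref{lem:lower} combines these ideas by making the shrinking factor proportional to the level; we have not seen it in this form. Localization along a segment is a standard use of convexity \citep[see][]{vdG}. The self-bounding property of smooth functions is used as in \citet{SST}, and the proof of Lemma~\ref{lem:vec} follows \citet{Pinelis}.

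\section{Fast Rates of ERM}
We state the assumptions, then our theorem, and then the original bounds as a corollary.

\subsection{Assumptions}
Throughout, $\|\cdot\|$ is the Euclidean norm. As in the original setting, the minimizers $\w_*$ and $\wh$ are assumed to exist.

\begin{ass}\label{a:dom}
The set $\W\subset\R^d$ is convex, and $\|\w\|\le R$ for all $\w\in\W$.
\end{ass}
\begin{ass}\label{a:sm}
Each $f$ is nonnegative and $L$-smooth: $f(\w)\ge0$ and $\|\nabla f(\w)-\nabla f(\uu)\|\le L\|\w-\uu\|$ for all $\w,\uu\in\R^d$.
\end{ass}
\begin{ass}\label{a:cvx}
Each $f$ is convex on $\W$.
\end{ass}
\begin{ass}\label{a:sc}
The function $F$ is $\lambda$-strongly convex on $\W$, with $\lambda>0$:
\begin{equation}\label{eq:sc}
F(\uu)\ge F(\w)+\langle\nabla F(\w),\uu-\w\rangle+\frac\lambda2\|\uu-\w\|^2,\qquad\forall\,\w,\uu\in\W.
\end{equation}
\end{ass}

\paragraph{Remark 1} \citet{ZYJ} state smoothness over $\W$ only. However, their proof uses the self-bounding inequality $\|\nabla f(\w_*)\|^2\le4Lf(\w_*)$, which comes from a gradient step that may leave $\W$. We therefore state Assumption~\ref{a:sm} on $\R^d$, and we use it outside $\W$ only for that same step.

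Some such convention is necessary. Take $\W=[-1,1]$ and $f(w)=\max\{0,\,1+\zeta w+\lambda w^2/2\}$, where $\zeta$ is a uniform random sign and $\lambda=L=n^{-1/2}$. This function is nonnegative, convex, and $L$-smooth over $\W$. With probability tending to $\Pr(|N(0,1)|\ge1)>0.3$, we have $|\widehat w|=1$ and the excess risk is $1/(2\sqrt n)$. Yet for $\delta=0.1$ and $\varepsilon=1/n$, the bounds \eqref{eq:z1}--\eqref{eq:z3} below are all $O(n^{-3/4})$.

\subsection{Risk Bounds for SCO}
Let $M<\infty$ be an upper bound on $\|\nabla f(\w_*)\|$ over $f\sim\PP$. For $0<\delta<1$, put
\[
\ell=\log\frac2\delta,\qquad K=8.5\,d+2\ell,\qquad B=\frac{M\ell}{n}+2\sqrt{\frac{LF_*\ell}{n}}.
\]

\begin{thm}\label{thm:main}
Under Assumptions~\ref{a:dom}--\ref{a:cvx}, with probability at least $1-2\delta$, the following statements hold for every empirical minimizer $\wh$. First,
\begin{equation}\label{eq:r1}
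F(\wh)-F_*\le\frac{4R^2LK}{n}+\frac{4RM\ell}{n}+8R\sqrt{\frac{LF_*\ell}{n}}.
\end{equation}
If Assumption~\ref{a:sc} holds, then
\begin{equation}\label{eq:r2}
F(\wh)-F_*\le\frac{4R^2LK}{n}+\frac{4RM\ell}{n}+\frac{8LF_*\ell}{\lambda n}.
\end{equation}
If Assumption~\ref{a:sc} holds and $n\ge2\kappa K$, then
\begin{equation}\label{eq:r3}
F(\wh)-F_*\le\frac{30M^2\ell^2}{\lambda n^2}+\frac{120LF_*\ell}{\lambda n}.
\end{equation}
\end{thm}

\paragraph{Remark 2} When $F_*=O(1/n)$, the bound \eqref{eq:r3} is of order $1/n^2$, and it holds as soon as $n=\Omega(\kappa(d+\log(1/\delta)))$. The radius $R$ appears in neither the bound nor the condition.

\begin{cor}[Theorems 1 and 3 of \citealp{ZYJ}]\label{cor:zyj}
Under Assumptions~\ref{a:dom}--\ref{a:cvx}, suppose that $F$ is $G$-Lipschitz on $\W$. Define
\[
C(\varepsilon)=2\Big(\ell+d\log\frac{6R}{\varepsilon}\Big),\qquad
T(\varepsilon)=\frac{16R^2LC(\varepsilon)}{n}+\frac{8RM\ell}{n}+\Big(8RL+G+\frac{4RLC(\varepsilon)}{n}\Big)\varepsilon.
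\]
With probability at least $1-2\delta$, the following statements hold for all $\varepsilon>0$ with $C(\varepsilon)\ge0$. First,
\begin{equation}\label{eq:z1}
F(\wh)-F_*\le T(\varepsilon)+8R\sqrt{\frac{2LF_*\ell}{n}}.
\end{equation}
If Assumption~\ref{a:sc} holds, then
\begin{equation}\label{eq:z2}
F(\wh)-F_*\le T(\varepsilon)+\frac{8LF_*\ell}{\lambda n}.
\end{equation}
If Assumption~\ref{a:sc} holds and $n\ge4\kappa C(\varepsilon)$, then
\begin{equation}\label{eq:z3}
F(\wh)-F_*\le\frac{32M^2\ell^2}{\lambda n^2}+\frac{128LF_*\ell}{\lambda n}+\frac{128L^2\varepsilon^2}{\lambda}+16G\varepsilon+4\lambda\varepsilon^2.
\end{equation}
\end{cor}

\paragraph{Remark 3} The condition $C(\varepsilon)\ge0$ holds for every $\varepsilon\le6R$. It is implicit in the original, whose proof takes the square root of $C(\varepsilon)$.

\section{Analysis}
We translate coordinates so that $\w_*=\zero$; then $\|\w\|\le2R$ on $\W$. When Assumption~\ref{a:sc} is not made, we use \eqref{eq:sc} with $\lambda=0$. Since $\|\nabla f(\w)\|\le M+L\|\w\|$, we have $\nabla F=\E[\nabla f]$.

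\subsection{The Key Idea}
For a differentiable function $f$, define
\[
q_f(\w)=\langle\nabla f(\w)-\nabla f(\zero),\w\rangle.
\]
This quantity is linear in $f$, and it is nonnegative when $f$ is convex.

Let $\w$ lie on the segment $[\zero,\wh]$. The convex function $s\mapsto\Fh(s\wh)$ attains its minimum over $[0,1]$ at $s=1$, so it is nonincreasing there, and $\langle\nabla\Fh(\w),\w\rangle\le0$. The optimality of $\zero$ gives $\langle\nabla F(\zero),\w\rangle\ge0$. By \eqref{eq:sc} and these two facts,
\begin{equation}\label{eq:key}
\begin{aligned}
F(\w)-F_*+\frac\lambda2\|\w\|^2
&\le\langle\nabla F(\w),\w\rangle\\
&\le\langle\nabla F(\w)-2\nabla\Fh(\w)+\nabla F(\zero),\w\rangle\\
&=\big[q_F(\w)-2q_{\Fh}(\w)\big]+2\langle\nabla F(\zero)-\nabla\Fh(\zero),\w\rangle.
\end{aligned}
\end{equation}
The last term involves gradients at one fixed point. Because of the factor $2$, bounding the bracket does not require $q_{\Fh}$ to be close to $q_F$. It is enough that an average of nonnegative variables does not fall far below half of its mean.

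\subsection{Proof of Theorem~\ref{thm:main}}
We use one lemma for each term of \eqref{eq:key}.

\begin{lemma}\label{lem:lower}
Let $\U$ be a nonempty convex subset of a ball of radius $\rho>0$ in $\R^d$. Let $g,g_1,\dots,g_n:\U\to[0,1]$ be i.i.d.\ random functions, each $(2/\rho)$-Lipschitz. With probability at least $1-\delta$,
\[
\E[g(\w)]\le\frac2n\sum_{i=1}^ng_i(\w)+\frac Kn,\qquad\forall\,\w\in\U.
\]
\end{lemma}

\begin{lemma}[Bernstein's inequality for vectors]\label{lem:vec}
Let $X_1,\dots,X_n$ be i.i.d.\ random vectors with $\|X_i\|\le M$ and $\E\|X_i\|^2\le\sigma^2$. With probability at least $1-\delta$,
\[
\Big\|\frac1n\sum_{i=1}^nX_i-\E[X_1]\Big\|\le\frac{M\ell}{n}+\sigma\sqrt{\frac{2\ell}{n}}.
\]
\end{lemma}

We may assume $M>0$, since the case $M=0$ follows by letting $M\downarrow0$. Fix the deterministic radius
\[
\rho=\begin{cases}\min\{2R,\,5B/\lambda\}&\text{if Assumption~\ref{a:sc} holds and }n\ge2\kappa K,\\ 2R&\text{otherwise,}\end{cases}
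\]
and let $\U=\{\w\in\W:\|\w\|\le\rho\}$.

On $\U$ we have $0\le q_f\le L\rho^2$, and
\[
|q_f(\w)-q_f(\uu)|=\big|\langle\nabla f(\w)-\nabla f(\uu),\w\rangle+\langle\nabla f(\uu)-\nabla f(\zero),\w-\uu\rangle\big|\le2L\rho\|\w-\uu\|.
\]
So Lemma~\ref{lem:lower} applies to $g=q_f/(L\rho^2)$, and gives $q_F-2q_{\Fh}\le L\rho^2K/n$ on $\U$.

By Assumption~\ref{a:sm}, $0\le f(-\nabla f(\zero)/L)\le f(\zero)-\|\nabla f(\zero)\|^2/(2L)$, and hence $\E\|\nabla f(\zero)\|^2\le2LF_*$. So Lemma~\ref{lem:vec} gives $\|\nabla F(\zero)-\nabla\Fh(\zero)\|\le B$.

Both estimates hold with probability at least $1-2\delta$. On that event, \eqref{eq:key} becomes
\begin{equation}\label{eq:master}
F(\w)-F_*+\frac\lambda2\|\w\|^2\le\frac{L\rho^2K}{n}+2B\|\w\|,\qquad\forall\,\w\in[\zero,\wh]\cap\U.
\end{equation}

We claim that $\wh\in\U$. If not, then $\rho<2R$, so $\rho=5B/\lambda$ and $LK/n\le\lambda/2$. Let $\w$ be the point of $[\zero,\wh]$ with norm $\rho$. By \eqref{eq:sc} and the optimality of $\zero$, we have $F(\w)-F_*\ge\lambda\rho^2/2$. Then \eqref{eq:master} gives $\lambda\rho^2\le(\frac12+\frac25)\lambda\rho^2$, a contradiction.

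Thus \eqref{eq:master} holds at $\w=\wh$. Write $r=\|\wh\|$. The inequalities $r\le\rho\le2R$ give \eqref{eq:r1}. For \eqref{eq:r2}, use
\[
2Br\le\frac{4RM\ell}{n}+4r\sqrt{\frac{LF_*\ell}{n}}\le\frac{4RM\ell}{n}+\frac{8LF_*\ell}{\lambda n}+\frac\lambda2r^2.
\]
For \eqref{eq:r3}, use $LK/n\le\lambda/2$ and $\rho\le5B/\lambda$:
\[
F(\wh)-F_*\le\frac\lambda2\rho^2+\Big(2Br-\frac\lambda2r^2\Big)\le\frac{25B^2}{2\lambda}+\frac{2B^2}{\lambda}\le\frac{15}{\lambda}\Big(\frac{2M^2\ell^2}{n^2}+\frac{8LF_*\ell}{n}\Big).
\]
This proves the theorem.\qed

\subsection{Proof of Lemma~\ref{lem:lower}}
Let $\mu$ be the uniform probability measure on $\U$, taken within its affine hull. Set
\[
p(\uu,t)=\Pr\big(g(\uu)>t\big),\qquad \ph(\uu,t)=\frac1n\,\#\{i:g_i(\uu)>t\}.
\]
For fixed $(\uu,t)$, the count $n\ph$ is binomial, so $\E[e^{-n\ph}]=(1-(1-e^{-1})p)^n\le e^{-5np/8}$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,
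\begin{equation}\label{eq:int}
\int_0^1\!\!\int_{\U}\exp\Big(n\Big[\tfrac58\,p(\uu,t)-\ph(\uu,t)\Big]\Big)\,\mathrm{d}\mu(\uu)\,\mathrm{d}t\le\frac1\delta.
\end{equation}
Suppose that \eqref{eq:int} holds, and take any $\w\in\U$. By convexity, $\U_t=\w+\frac{t}{36}(\U-\w)$ is a subset of $\U$, and $\mu(\U_t)\ge(t/36)^d$. On $\U_t$, each of the functions differs from its value at $\w$ by at most $\frac2\rho\cdot\frac{2\rho t}{36}=\frac t9$. Therefore
\[
p(\uu,t)\ge p\big(\w,\tfrac{10t}9\big)\quad\text{and}\quad\ph(\uu,t)\le\ph\big(\w,\tfrac{8t}9\big),\qquad\forall\,\uu\in\U_t.
\]
Restrict the inner integral in \eqref{eq:int} to $\U_t$, take logarithms, and apply Jensen's inequality in $t$:
\begin{align*}
\log\frac1\delta
&\ge\int_0^1\Big(d\log\frac t{36}+n\Big[\tfrac58\,p\big(\w,\tfrac{10t}9\big)-\ph\big(\w,\tfrac{8t}9\big)\Big]\Big)\,\mathrm{d}t\\
&\ge-d\log(36e)+\frac{9n}{16}\,\E[g(\w)]-\frac98\sum_{i=1}^ng_i(\w).
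\end{align*}
The last step changes variables and uses $\int_0^1p(\w,s)\,\mathrm{d}s=\E[g(\w)]$ and $\int_0^1\ph(\w,s)\,\mathrm{d}s=\frac1n\sum_ig_i(\w)$. Now multiply by $16/(9n)$, and note that $\frac{16}9\log(36e)<8.5$.\qed

\paragraph{Remark 4} Level $t$ needs resolution proportional to $t$, which costs $d\log(36/t)$. This cost is integrable at $t=0$, and that is why no logarithm remains. The particular fractions are chosen only to produce the factor $2$, which lets us match the original constants.

\subsection{Proof of Lemma~\ref{lem:vec}}
The function $\phi(\x)=\cosh\|\x\|$ is smooth. The eigenvalues of its Hessian are $\cosh\|\x\|$ and $\sinh\|\x\|/\|\x\|$, both at most $\phi(\x)$. Also $\phi(\x+s\y)\le e^{s\|\y\|}\phi(\x)$ for $s\ge0$. So for $\|\y\|<2$, Taylor's formula and $k!\ge2^{k-1}$ give
\[
\phi(\x+\y)-\phi(\x)-\langle\nabla\phi(\x),\y\rangle\le\phi(\x)\big(e^{\|\y\|}-1-\|\y\|\big)\le\phi(\x)\,\frac{\|\y\|^2}{2-\|\y\|}.
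\]
The case $\sigma=0$ is trivial. Otherwise, let $a=\sigma\sqrt{n/(2\ell)}$ and $Y_i=(X_i-\E[X_i])/(M+a)$. Then $2-\|Y_i\|\ge2a/(M+a)$, so
\[
\E\Big[\frac{\|Y_i\|^2}{2-\|Y_i\|}\Big]\le v:=\frac{\sigma^2}{2a(M+a)}.
\]
Adding the independent, centered vectors $Y_i$ one at a time gives $\E[\phi(\sum_iY_i)]\le(1+v)^n\le e^{nv}$. Since $\phi(\x)\ge e^{\|\x\|}/2$, Markov's inequality yields $\|\sum_iY_i\|\le\ell+nv$ with probability at least $1-\delta$. Multiplying by $(M+a)/n$ gives the bound $M\ell/n+a\ell/n+\sigma^2/(2a)=M\ell/n+\sigma\sqrt{2\ell/n}$.\qed

\subsection{Proof of Corollary~\ref{cor:zyj}}
We always have $F(\wh)-F_*\le2RG$. This proves \eqref{eq:z1} and \eqref{eq:z2} when $\varepsilon\ge2R$, and \eqref{eq:z3} when $\varepsilon\ge R/8$.

If $\varepsilon<2R$, then $4C(\varepsilon)\ge8\ell+8d\log3\ge K$, so \eqref{eq:r1} and \eqref{eq:r2} imply \eqref{eq:z1} and \eqref{eq:z2} term by term. If $\varepsilon<R/8$, then $2C(\varepsilon)\ge4\ell+4d\log48\ge K$. Hence $n\ge4\kappa C(\varepsilon)$ implies $n\ge2\kappa K$, and \eqref{eq:r3} implies \eqref{eq:z3}.\qed

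\section{Conclusions and Future Work}
The $O(1/n)$ and $O(1/n^2)$ bounds for convex smooth random functions follow from two facts: the empirical gradient concentrates at $\w_*$, and the nonnegative scalar $q_{\Fh}$ is never much smaller than half of its mean. Proving the second fact directly shortens the analysis and removes its logarithmic factors.

\citet{ZYJ} also give variants for random functions that need not be convex (their Theorems 5, 7 and 8). We have not treated these, because $q_f$ can then be negative. It would be interesting to find an equally short argument for them. Another question is whether, for generalized linear losses, a Gaussian measure in place of $\mu$ gives a useful dimension-free form of Lemma~\ref{lem:lower}.

\end{document}
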